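# Mutual Information and the Sharp Dependence Threshold for Ordered Labeled Graphs under Rare Node Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many labeled graphs, such as protein contact maps, have ordered nodes. Two such graphs are compared through an alignment that preserves the order but has gaps at unknown places. We determine how much statistical dependence survives this uncertainty in a basic model. A graph on $n$ nodes is a noisy copy of an Erdős–Rényi graph with i.i.d. labels from which $m$ random nodes were deleted. We assume that $m\to\infty$, $m=o(n)$, and the average degrees are at least of order $m$.

Suppose that, given the true alignment, the edges share $\lambda m$ nats of information and the labels share $\beta m$ nats. We prove that the mutual information between the two graphs is $m\Phi(\lambda,\beta)+o(m)$, where $\Phi$ is explicit in terms of the digamma function. The formula shows that structure and labels strictly reinforce each other. It also gives the optimal false-positive exponent for declaring that both are dependent. For structure alone, detection has a sharp threshold at $3/4$ nat per deleted node. Below it, no test has vanishing errors. Above it, an $O(n^2)$-time test attains any prescribed error probability for large $n$. The proofs compare the likelihood ratio with an exactly solvable directed polymer.

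## 1 Introduction

Two labeled graphs can be related through their *structure*, through their *labels*, or through both. To use either source of evidence, one must account for the unknown correspondence between the nodes. Papagiannis, Prabantu, Grama and Szpankowski [23] take a candidate alignment as input and test a structure-weighted empirical mutual information. Their work raises three questions. How much information do two graphs share when the alignment is uncertain? How do structure and labels combine? How weak can the dependence be before every test fails?

One of the main applications in [23] has a feature that the theory of random graph matching leaves out. The residues of a protein are ordered along its backbone, and standard structural alignments respect this order. What is unknown is the position of the gaps. Each gap shifts all later nodes, so even a few gaps make a position-by-position comparison wrong at most nodes.

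We answer the three questions for ordered graphs with independent edges and labels, when $m$ nodes are deleted from one graph and $n$ remain. There are $\binom{n+m}{m}$ alignments, so a Bonferroni correction charges about $\log(n/m)$ nats per deletion. For structural dependence, the true price turns out to be the constant $3/4$.

**Contributions.** Assume that $m\to\infty$, $m=o(n)$, the average degrees are at least of order $m$, and the model parameters are known. Let $\lambda$ and $\beta$ be the edge and label information per deletion under the true alignment, both finite.

1. We prove an *exact formula* for the mutual information per deletion (Theorem 3.3). Its limit is
$$\Phi(\lambda,\beta)=\max_{0\le q\le1}\{\varphi(2\beta+4\lambda q)-\lambda q^2\},\qquad \varphi(\kappa)=\log\frac1\kappa-\Psi\Big(\frac1\kappa\Big)-\frac\kappa2,$$
where $\Psi$ is the digamma function. For $\lambda>0$, the maximizer is the fraction of nodes that a posterior sample aligns correctly.

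2. We determine the *optimal false-positive exponent* for the null hypothesis of [23], that the structure or the labels are independent (Theorem 3.4). We do not claim that this test is efficiently computable.

3. We prove a *sharp detection threshold* against full independence. If $\lambda<3/4$ and the labels share $O(\sqrt m)$ nats, no test has vanishing errors (Theorem 3.5). If $\lambda>3/4$, or the labels share $\omega(\sqrt m)$ nats, any prescribed error probability is attained in time $O(n^2)$ (Theorem 3.6).

**Prior Literature.** For an arbitrary unknown permutation, Wu, Xu and Yu [26] found the sharp detection threshold for dense Erdős–Rényi graphs, which corresponds to $n\log n$ nats. Ding and Du [7] treated sparser graphs. The efficient test of Mao et al. [21] needs constant edge correlation, and there is evidence of a computational gap [8]. Order-preserving alignment of contact maps is NP-hard in the worst case [12]. We know of no earlier sharp detection threshold for ordered graphs.

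On the label side, Aktulga et al. [1] test dependence between strings without gaps. With gaps one meets the deletion channel, for which bounds and small-deletion expansions are known [9, 17]. The closest work is that of Jeong and Pernice [15], who study noiseless strings at a constant deletion rate. They prove strict bounds on the mutual information and suggest the strict-weak polymer [5, 22] as a solvable analogue. We show that this analogy becomes exact for rare deletions and weak correlation. Their regime is not covered here. Sequence alignment was related to directed polymers by Hwa and Lässig [13], and Kim and Lamacraft [18] studied a planted polymer by numerical and physical arguments.

Our formula has the form of the replica formula for spiked matrices [19, 20]. Our interpolation adapts those of Krzakala, Xu and Zdeborová [19] and of El Alaoui and Krzakala [10], who restrict the overlap with the truth. Here the prior is a random path, and different alignments reuse the same random edges. We also work with fractional moments, which gives the bounded error terms that Theorem 3.5 needs. The polymer bound combines the stationary model of [5] with a tilting idea of Rains [25] and of Emrah, Janjigian and Seppäläinen [11]. Moment exponents of a related polymer were computed in [14].

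## 2 Problem Formulation

Let $G$ have nodes $[n]$ and $H$ have nodes $[n+m]$, and put $\delta=m/n$. An *alignment* is a strictly increasing map $\pi:[n]\to[n+m]$, and $\Pi$ is the set of alignments. The *overlap* of two alignments is
$$k(\pi,\pi')=|\{u:\pi(u)=\pi'(u)\}|.$$

A *site* is a node or an unordered pair of distinct nodes. For a site $e$ of $G$, the symbol $G_e$ is its label if $e$ is a node, and its edge indicator if $e$ is a pair. We define $H_f$ in the same way. We compare two laws.

(a) *Independence, $\mathbb Q$.* All symbols are independent. The edge probabilities are $p_G$ and $p_H$, and the labels have laws $\mu_G$ and $\mu_H$ on an alphabet $\mathcal A$.

(b) *Dependence, $\mathbb P$.* An unobserved $\pi^*$ is uniform on $\Pi$. Given $\pi^*$, the pairs $(G_e,H_{\pi^*(e)})$ and the remaining symbols of $H$ are independent, with the same marginals as under $\mathbb Q$. Each pair has density $1+\xi_e$ with respect to the product of its marginals. Here $\xi_e=\xi_{\rm str}$ when $e$ is a pair of nodes and $\xi_e=\xi_{\rm lab}$ when $e$ is a node.

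Logarithms are natural. Let $I_{\rm str}$ and $I_{\rm lab}$ be the mutual information of one aligned pair of symbols of each type, and set
$$\lambda_n=\frac{\binom n2 I_{\rm str}}{m},\qquad \beta_n=\frac{nI_{\rm lab}}{m}.$$

**Standing assumptions.** Throughout, as $n\to\infty$:

- $m\to\infty$ and $\delta\to0$;
- $\mathcal A$ is finite, and $\mu_G,\mu_H$ are fixed with full support;
- $c_0\delta\le p_G,p_H\le 1/2$ for a fixed $c_0>0$;
- $\lambda_n\to\lambda\in[0,\infty)$ and $\beta_n\to\beta\in[0,\infty)$.

Constants $c,C$ do not depend on $n$ and may change from line to line.

### 2.1 Basic Results

The likelihood ratio is
$$Z=\frac{d\mathbb P}{d\mathbb Q}=\frac1{|\Pi|}\sum_{\pi\in\Pi}W(\pi),\qquad W(\pi)=\prod_e\big(1+\xi_e(G_e,H_{\pi(e)})\big).\tag{1}$$
For an interval $J\subseteq[0,1]$, let $Z_J$ be the part of this sum with $k(\pi,\pi^*)/n\in J$. Under $\mathbb Q$, each $\xi_e$ has mean zero in either argument. Put $\chi_e=\mathbb E_{\mathbb Q}\xi_e^2$, $\varepsilon_e=\max|\xi_e|$, and
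$$w(q)=2\beta_nq+2\lambda_nq^2 .$$
The two lemmas of this section are proved in Appendix A.

**Lemma 2.1.** *We have $\varepsilon_{\rm str}^2=O(1/m)$, $\varepsilon_{\rm lab}^2=O(\beta_n\delta)$ and $\chi_e=(2+o(1))I_e$. Moreover, uniformly in $\pi,\pi'$,*
$$\sum_e\chi_e\mathbf 1_{\pi(e)=\pi'(e)}=(1+o(1))\,m\,w\big(k(\pi,\pi')/n\big)+O(\delta).$$

### 2.2 Mutual Information

Since $\mathbb Q$ is the product of the marginals of $\mathbb P$, we have $I(G;H)=\mathbb E_{\mathbb P}\log Z$. With $\varphi$ as in the introduction and $\varphi(0)=0$, define
$$F(q)=\varphi(2\beta+4\lambda q)-\lambda q^2,\qquad \Phi(\lambda,\beta)=\max_{0\le q\le 1}F(q).$$

**Lemma 2.2.**

*(a) The function $\varphi$ is strictly convex, and $0<\varphi(\kappa)\le\kappa^2/12$ for $\kappa>0$.*

*(b) If $\lambda>0$, then $F$ has a unique maximizer $q^*$, and $q^*=0$ exactly when $\beta=0$ and $\lambda\le3/4$. In particular, $\Phi(\lambda,0)>0$ exactly when $\lambda>3/4$.*

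*(c) If $\lambda,\beta>0$, then $\Phi(\lambda,\beta)>\Phi(\lambda,0)+\Phi(0,\beta)$.*

**Example 2.3.** Take $\lambda=3/4$ and $\beta=1/2$, and let $\gamma_E$ be Euler's constant. Structure alone gives $\Phi(3/4,0)=0$. Labels alone give $\Phi(0,1/2)=\gamma_E-1/2\approx0.077$. Together they give at least $F(1/3)=\gamma_E+\log2-13/12\approx0.187$.

## 3 Main Results

We begin with two propositions, proved in Appendices B and C. For $\kappa>0$, let $\omega_{u,x}$ be i.i.d. gamma variables with mean $1$ and variance $\kappa\delta$. The *polymer partition function* is
$$Y_\kappa=\frac1{|\Pi|}\sum_{\pi\in\Pi}\prod_{u=1}^n\omega_{u,\pi(u)-u},\qquad Y_0=1 .$$
The first proposition bounds moments of $Z$ by moments of $Y_\kappa$.

**Proposition 3.1.** *Fix $\kappa_{\max}$. There are $C$ and $\epsilon_n\to0$ such that the following holds for all large $n$, all $\kappa\in[0,\kappa_{\max}]$, all $\theta\in(0,1)$ and all intervals $J\subseteq[0,1]$. Put*
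$$A=\sup_{q\in J}\{(1+\epsilon_n)w(q)-\kappa q\},\qquad B=\sup_{q\in[0,1]}\{\kappa q-(1-\epsilon_n)w(q)\},$$
*and $\mathcal E=C(1+\delta m\beta_n^2+\delta m\kappa^2)$. Then*
$$\log\mathbb E_{\mathbb Q}Z^\theta\le\log\mathbb EY_\kappa^\theta+\tfrac12\theta(1-\theta)mB+\mathcal E,\tag{2}$$
$$\log\mathbb E_{\mathbb P}Z_J^\theta\le\log\mathbb EY_\kappa^{1+\theta}+\theta mA+\tfrac12\theta(1-\theta)mB+\mathcal E.\tag{3}$$

The second proposition bounds the moments of the polymer.

**Proposition 3.2.** *Fix $\kappa_{\max}$. There are $\theta_0\in(0,1/2]$ and $C$ such that for all large $n$, all $\kappa\in[0,\kappa_{\max}]$ and all $|\theta|\le\theta_0$,*
$$\log\mathbb EY_\kappa^{1+\theta}\le m\theta\varphi(\kappa)+C(\theta^2+\delta)m\kappa^2+C\log m.\tag{4}$$
*If $\theta\ge0$ and $m\kappa^2\ge1$, the last term can be replaced by $C\log(2+m\kappa^2)$.*

### 3.1 The Limiting Mutual Information

**Theorem 3.3.** *Under the standing assumptions,*
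$$\frac{I(G;H)}m\to\Phi(\lambda,\beta),\qquad\text{and}\qquad \frac{\log Z}m\to\Phi(\lambda,\beta)\ \text{ in $\mathbb P$-probability.}$$
*If $\lambda>0$ and $\pi$ is drawn from the posterior law of $\pi^*$ given $(G,H)$, then $k(\pi,\pi^*)/n\to q^*$ in probability.*

*Proof.* Write $\Phi=\Phi(\lambda,\beta)$. Fix $q_0\in[0,1]$ and take $\kappa=2\beta+4\lambda q_0$. Uniformly in $q$,
$$\kappa q-w(q)=2\lambda q_0^2-2\lambda(q-q_0)^2+o(1).$$
Thus $B\le2\lambda q_0^2+o(1)$. If $J$ contains $q_0$ and has length at most $\zeta$, then $A\le-2\lambda q_0^2+2\lambda\zeta^2+o(1)$. For fixed $\theta\in(0,\theta_0]$, (3) and (4) give
$$\log\mathbb E_{\mathbb P}Z_J^\theta\le\theta m\,[F(q_0)+C\theta+2\lambda\zeta^2]+o(m).\tag{5}$$
Partition $[0,1]$ into finitely many such intervals, use $Z^\theta\le\sum_JZ_J^\theta$, and let $\zeta\to0$. This yields
$$\limsup_n\frac1m\log\mathbb E_{\mathbb P}Z^\theta\le\theta\Phi+C\theta^2.\tag{6}$$

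Next let $q_0$ maximize $F$. Apply (2) with exponent $1-\theta$ and (4) with $-\theta$:
$$\log\mathbb E_{\mathbb P}Z^{-\theta}=\log\mathbb E_{\mathbb Q}Z^{1-\theta}\le m[-\theta\varphi(\kappa)+\theta\lambda q_0^2+C\theta^2]+o(m).$$
Hence (6) holds for all $|\theta|\le\theta_0$. Markov's inequality, with small $\theta$ of either sign, gives convergence in probability. Jensen's inequality $\theta\,\mathbb E_{\mathbb P}\log Z\le\log\mathbb E_{\mathbb P}Z^\theta$, again with both signs, gives convergence of the mean.

Finally, let $\lambda>0$. Outside any neighborhood of $q^*$ we have $F\le\Phi-c$ for some $c>0$. Partition that region into finitely many short intervals $J$. By (5) with small $\theta$ and $\zeta$, with probability tending to one each of them has $Z_J\le e^{m(\Phi-c/2)}$, while $Z\ge e^{m(\Phi-c/4)}$. The posterior mass $Z_J/Z$ therefore tends to zero. □

**Remark 1.** When $q^*=0$, no estimator aligns a positive fraction of the nodes. Indeed, let $\mu_u$ be the posterior law of $\pi^*(u)$. By Cauchy–Schwarz, any estimator $\hat\pi$ satisfies
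$$\mathbb E\,\frac1n\sum_u\mu_u(\hat\pi(u))\le\Big(\mathbb E\,\frac1n\sum_{u,y}\mu_u(y)^2\Big)^{1/2}\to\sqrt{q^*}.$$

### 3.2 Structural or Label Independence

We now test whether both kinds of dependence are present. Let $\mathcal H_0$ consist of all laws of $(G,H)$ of the following two types.

- The labels are distributed as under $\mathbb Q$ and are independent of the two edge sets, whose joint law is arbitrary.
- The edges are distributed as under $\mathbb Q$ and are independent of the two labelings, whose joint law is arbitrary.

Let $Z_{\rm str}$ be (1) with $\xi_{\rm lab}=0$, and let $Z_{\rm lab}$ be (1) with $\xi_{\rm str}=0$. Following the intersection–union principle [3], define, with $0/0=0$,
$$\mathcal T=\frac{Z}{\max\{Z_{\rm str},Z_{\rm lab}\}},\qquad\Delta=\Phi(\lambda,\beta)-\max\{\Phi(\lambda,0),\Phi(0,\beta)\}.$$
By Lemma 2.2(c), $\Delta>0$ whenever $\lambda,\beta>0$.

**Theorem 3.4.** *For every $n$ and $\alpha\in(0,1)$, the test that rejects when $\mathcal T\ge1/\alpha$ has level $\alpha$ over $\mathcal H_0$. Under the standing assumptions, take $\alpha=e^{-mx}$ with $x>0$ fixed. If $x<\Delta$, the power of this test under $\mathbb P$ tends to one. If $x>\Delta$, the power of every test of level $\alpha$ over $\mathcal H_0$ tends to zero.*

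*Proof.* For any fixed edge sets, the $\mathbb Q$-average of $Z$ over the labels is $Z_{\rm str}$. So $\mathbb E\mathcal T\le\mathbb E[Z/Z_{\rm str}]\le1$ under a null law of the first type. The second type is symmetric, and Markov's inequality gives the level.

The law of the edges under $\mathbb P$ does not involve $\xi_{\rm lab}$. Theorem 3.3 therefore gives $m^{-1}\log Z_{\rm str}\to\Phi(\lambda,0)$ under $\mathbb P$, and likewise $m^{-1}\log Z_{\rm lab}\to\Phi(0,\beta)$. Thus $m^{-1}\log\mathcal T\to\Delta$, which proves the claim for $x<\Delta$.

For the converse, suppose that the maximum in $\Delta$ is $\Phi(\lambda,0)$; the other case is symmetric. The law $\mathbb P_0=Z_{\rm str}\mathbb Q$ belongs to $\mathcal H_0$. For $\Delta<x'<x$,
$$\mathbb P(\text{reject})\le\mathbb P(Z/Z_{\rm str}>e^{mx'})+e^{mx'}\,\mathbb P_0(\text{reject})\to0.\qquad\square$$

### 3.3 The Detection Threshold

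Mutual information of order $o(m)$ does not rule out a consistent test. The next theorem shows that below the threshold the information is in fact bounded.

**Theorem 3.5.** *Under the standing assumptions, suppose that $\lambda<3/4$ and $nI_{\rm lab}=O(\sqrt m)$. Then $\mathbb E_{\mathbb Q}Z^{1+\theta}=O(1)$ for some $\theta>0$. Consequently $I(G;H)=O(1)$, and every test satisfies*
$$\mathbb P(\mathrm{reject})\le C\,\mathbb Q(\mathrm{reject})^{\theta/(1+\theta)}.$$

*Proof.* The two consequences follow from the inequalities of Jensen and Hölder.

We may assume $\lambda>0$. Indeed, a model with $\lambda=0$ is obtained from one with $\lambda=1/2$ by resampling each edge indicator of $G$ with a suitable probability. This operation preserves $\mathbb Q$, so by Jensen's inequality it cannot increase $\mathbb E_{\mathbb Q}Z^{1+\theta}$.

Fix small $\zeta,\theta>0$. For $j\ge0$ put
$$q_j=\frac{(1+\zeta)^j}{4\lambda\sqrt m},\qquad t_j=mq_j^2=\frac{(1+\zeta)^{2j}}{16\lambda^2}.$$
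Partition $[0,1]$ into $[0,q_0]$ and the intervals $J_j=(q_j,q_{j+1}]\cap[0,1]$ with $q_j<1$. By hypothesis, $\beta_n=O(m^{-1/2})$.

For $[0,q_0]$, use (3) with $\kappa=0$. Then $B=0$, $mA=O(1)$ and $\mathcal E=O(1)$. So $\mathbb E_{\mathbb P}Z_{[0,q_0]}^\theta=O(1)$.

For $J_j$, take $\kappa=4\lambda q_j$, so that $\kappa\le3$ and $m\kappa^2\ge1$. Uniformly in $j$,
$$mA\le(-2\lambda+2\lambda\zeta^2+o(1))t_j+C\sqrt{t_j},\qquad mB\le(2\lambda+o(1))t_j,\qquad\mathcal E\le C+o(1)t_j.$$
Lemma 2.2(a) gives $m\varphi(\kappa)\le\frac43\lambda^2t_j$. By (3) and the second part of Proposition 3.2,
$$\log\mathbb E_{\mathbb P}Z_{J_j}^\theta\le\theta t_j\Big[\frac43\lambda^2-\lambda+2\lambda\zeta^2+C\theta+o(1)\Big]+C(1+\sqrt{t_j}).$$
Since $0<\lambda<3/4$, the bracket is at most a negative constant for small $\zeta,\theta$ and large $n$. The $t_j$ grow geometrically and do not depend on $n$. Summing over the partition gives
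$$\mathbb E_{\mathbb Q}Z^{1+\theta}=\mathbb E_{\mathbb P}Z^\theta\le\sum_J\mathbb E_{\mathbb P}Z_J^\theta=O(1).\qquad\square$$

### 3.4 An Efficient Test and Its Time Complexity

**Theorem 3.6.** *Under the standing assumptions, suppose that $\lambda>3/4$ or that $nI_{\rm lab}/\sqrt m\to\infty$. For every $\alpha>0$ there is a test of $\mathbb Q$ against $\mathbb P$ that uses $O(n^2)$ arithmetic operations and whose two error probabilities sum to at most $\alpha$ for all large $n$. The constant in the running time depends on $\alpha$ and the model.*

The proof uses the following result of Das and Tsai [6, Theorem 1.2(a)]. Let $\mathcal Z$ solve the stochastic heat equation $\partial_t\mathcal Z=\frac12\partial_x^2\mathcal Z+\dot W\mathcal Z$, where $\dot W$ is space-time white noise, starting from a unit mass at $0$. For every $s>0$,
$$\lim_{t\to\infty}\frac1t\log\mathbb E\,\mathcal Z(t,0)^s=\frac{s^3-s}{24}.\tag{7}$$

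*Proof.* The deleted nodes form a uniform $m$-subset of $[n+m]$. The invariance principle for exchangeable variables [4, Theorem 24.1] therefore gives
$$\frac{\pi^*(\lceil tn\rceil)-(1+\delta)\lceil tn\rceil}{\sqrt m}\ \Rightarrow\ \mathsf B_t,\tag{8}$$
where $\mathsf B$ is a standard Brownian bridge. Steps 1–3 treat the case $\lambda>3/4$.

*Step 1: the statistic.* Let $\bar G_e,\bar H_f$ be the standardized edge indicators. After changing the sign of $\bar G$ if necessary, $\xi_{\rm str}=\rho\bar G\bar H$ with $\rho\ge0$. By Lemma 2.1, $\rho n/\sqrt m\to2\sqrt\lambda$.

Fix an integer $d$. Let $\psi_i$ be the $L^2$-normalized indicators of the dyadic squares of side $2^{-d}$ that tile $[0,1]\times[-d,d]$. For nodes $u$ of $G$ and $y$ of $H$, write
$$\psi_i[u,y]=\psi_i\Big(\frac un,\frac{y-(1+\delta)u}{\sqrt m}\Big).$$
Define a symmetric matrix of fixed size by
$$T_{ij}=\frac1{n\sqrt m}\sum_{u<v}\ \sum_{y<y'}\bar G_{uv}\bar H_{yy'}\big(\psi_i[u,y]\psi_j[v,y']+\psi_j[u,y]\psi_i[v,y']\big).$$
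For given $u,v$, the inner sum consists of two rectangle sums of the upper triangular array $\bar H$. Two-dimensional prefix sums therefore compute $T$ in $O(n^2)$ operations.

*Step 2: its limit law.* Put $X_i=\int_0^1\psi_i(t,\mathsf B_t)\,dt$. Let $N$ be an independent centered symmetric Gaussian matrix whose upper entries are independent with variances $1+\mathbf 1_{i=j}$. We claim that
$$T\Rightarrow N\ \text{ under }\mathbb Q,\qquad T\Rightarrow2\sqrt\lambda\,XX^{\top}+N\ \text{ under }\mathbb P.\tag{9}$$

A fixed linear combination of the entries of $T$ has the form $\sum_{e,f}M_{ef}\bar G_e\bar H_f$. The entries of $M$ are $O(1/(n\sqrt m))$, and each row and column has $O(m)$ nonzero entries. Hence $\|M\|_{\rm op}=O(\sqrt m/n)$.

We have $\sum_{u,y}\psi_i[u,y]\psi_j[u,y]=n\sqrt m(\mathbf 1_{i=j}+o(1))$. On the support of the summands, $u<v$ and $y<y'$ are equivalent unless $|u-v|=O(\sqrt m)$. Therefore $\|M\|_F^2$ converges to the variance of the same linear combination of the entries of $N$.

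Work under $\mathbb P$, put $p=\min(p_G,p_H)$, and condition on $\pi^*$ and $H$. The terms $\bar G_e(M\bar H)_e$ are independent and bounded by $C\sqrt m/(np)=o(1)$. Their total variance is $(1+o(1))|M\bar H|^2$, and their total mean is $\rho\sum_e\bar H_{\pi^*(e)}(M\bar H)_e$.

Given $\pi^*$ alone, $|M\bar H|^2$ and this mean are quadratic forms in independent standardized variables with fourth moments at most $1/p$. Their expectations are $\|M\|_F^2$ and $\rho\sum_eM_{e,\pi^*(e)}$. Their variances are at most
$$Cp^{-1}\big(\|M\|_{\rm op}^2+\rho^2\big)\|M\|_F^2=o(1).$$
For the entry $T_{ij}$, the expectation $\rho\sum_eM_{e,\pi^*(e)}$ equals $2\sqrt\lambda X^{(n)}_iX^{(n)}_j+o(1)$, where $X_i^{(n)}=\frac1n\sum_u\psi_i[u,\pi^*(u)]$. By (8), $X^{(n)}\Rightarrow X$, because the bridge spends no time on the boundaries of the squares. Lindeberg's theorem now proves (9) under $\mathbb P$. The case of $\mathbb Q$ is the same argument with $\rho=0$.

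*Step 3: the two limit laws are nearly singular.* Their likelihood ratio is
$$L=\mathbb E_X\exp\big(\sqrt\lambda\,X^\top NX-\lambda|X|^4\big).$$
The Gaussian field $\sqrt\lambda X^\top NX$ has covariance $2\lambda(X\cdot X')^2$. For every $R>0$,
$$2\lambda(X\cdot X')^2+\frac{R^2}{8\lambda}\ge R\,X\cdot X'.$$
Kahane's inequality [16] states that increasing the covariance of a centered Gaussian field $\mathsf h$ pointwise cannot increase $\mathbb E(\mathbb E_Xe^{\mathsf h(X)-\operatorname{Var}\mathsf h(X)/2})^s$ for $0<s<1$. Add to our field one independent Gaussian variable of variance $R^2/(8\lambda)$. The inequality gives
$$\mathbb EL^s\le e^{s(1-s)R^2/(16\lambda)}\,\mathbb E\mathcal Y_d^s,\qquad\mathcal Y_d=\mathbb E_X\,e^{\sqrt R\,g\cdot X-R|X|^2/2},$$
where the $g_i=\int\psi_i\dot W$ are independent standard Gaussians.

We pass to the limit in $d$ by a martingale approximation, as in [24]. Let $\mathcal Y$ be the partition function of the continuum polymer [2] along the bridge, with noise $\sqrt R\,\dot W$. Its $j$th Wiener chaos kernel is $R^{j/2}/j!$ times the joint density of $(\mathsf B_{t_1},\dots,\mathsf B_{t_j})$. The inner product of that density with $\psi_{i_1}\otimes\dots\otimes\psi_{i_j}$ is $\mathbb E[X_{i_1}\cdots X_{i_j}]$. Hence $\mathcal Y_d=\mathbb E[\mathcal Y\mid g]$, and $\mathcal Y_d\to\mathcal Y$ in $L^2$.

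By Brownian scaling, $\mathcal Y$ has the law of $\sqrt{2\pi}R\,\mathcal Z(R^2,0)$. So (7) gives, as $R\to\infty$,
$$\limsup_{d\to\infty}\log\mathbb EL^s\le-s(1-s)R^2\Big(\frac{1+s}{24}-\frac1{16\lambda}\Big)+o(R^2).$$
Since $\lambda>3/4$, the bracket is positive for $s$ close to $1$. Choose such an $s$, then $R$, then $d$, so that $\mathbb EL^s<\alpha/2$.

For the limit laws, the rejection region $\{L>1\}$ has total error $\mathbb E\min(L,1)\le\mathbb EL^s$. Both laws have densities, so some finite union of rational boxes has total error below $\alpha$ and has null boundary. Reject when $T$ lies in this fixed set. By (9), this test has the required errors.

*Step 4: labels.* Suppose that $nI_{\rm lab}/\sqrt m\to\infty$. Let $\bar G_u,\bar H_y$ be the top pair of standardized singular functions of $\xi_{\rm lab}$, evaluated at the labels. They are bounded, and the singular value $\rho\le 1$ satisfies $\rho^2\ge\chi_{\rm lab}/|\mathcal A|$. Put
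$$T=(n\sqrt m)^{-1/2}\sum_{|y-(1+\delta)u|\le\sqrt m}\bar G_u\bar H_y .$$
Under $\mathbb Q$, it has mean zero and bounded variance. Under $\mathbb P$, given $\pi^*$, its variance is bounded by the decomposition of Step 2. Its mean is
$$\Big(\frac{\rho^2n}{\sqrt m}\Big)^{1/2}\cdot\frac1n\big|\{u:|\pi^*(u)-(1+\delta)u|\le\sqrt m\}\big|.$$
The first factor diverges. By (8), the second converges in law to a positive variable. So $T\to\infty$ in $\mathbb P$-probability, and it suffices to compare $T$ with a large constant. □

**Remark 2.** The two sources of dependence work on different scales. Labels become detectable once they share much more than $\sqrt m$ nats, whereas edges need $\frac34m$. The reason is that an alignment that is correct on a fraction $q$ of the nodes is correct on only a fraction $q^2$ of the pairs.

## 4 Conclusion

For ordered graphs with independent edges and labels and rare deletions, we found the limiting mutual information, the optimal exponent for concurrent dependence, and the sharp detection threshold. The threshold is attained in $O(n^2)$ time, the order of time that [23] needs to score one given alignment. The results do not cover deletions from both graphs, a constant deletion rate, average degrees of smaller order than $m$, or detection at $\lambda=3/4$ with weak labels. Real contact maps also have geometric constraints that the model omits.

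## A Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Let $g(x)=(1+x)\log(1+x)-x$, so that $I_e=\mathbb E_{\mathbb Q}\,g(\xi_e)$. We have $g(x)\ge c\min(x^2,|x|)$. Every atom of the product of the marginals has mass at least $c\delta^2$ for a pair, and at least $c$ for a node. Since $I_{\rm str}=O(m/n^2)$ and $I_{\rm lab}=\beta_n\delta$, the bounds on $\varepsilon_e$ follow. The expansion $g(x)=\frac12x^2(1+O(|x|))$ then gives $\chi_e=(2+o(1))I_e$.

Two increasing maps send a pair of nodes to the same pair exactly when they agree on both nodes. So the sum in the lemma is $\chi_{\rm lab}k+\chi_{\rm str}\binom k2$, and $\chi_{\rm str}k=O(\delta)$. □

*Proof of Lemma 2.2.* (a) Binet's formula for $\Psi$ gives
$$\varphi(\kappa)=\int_0^\infty\frac{2\kappa^2t\,dt}{(1+\kappa^2t^2)(e^{2\pi t}-1)},\qquad\frac{\varphi'(\kappa)}\kappa=\int_0^\infty\frac{4t\,dt}{(1+\kappa^2t^2)^2(e^{2\pi t}-1)}.$$
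Since $\int_0^\infty t(e^{2\pi t}-1)^{-1}dt=1/24$, we get $0<\varphi\le\kappa^2/12$. We also see that $\varphi'(\kappa)/\kappa$ decreases strictly from $1/6$.

Next, $\Psi'(\nu)=\int_0^\infty h(t)e^{-\nu t}dt$, where $h(t)=\frac t2+\frac t2\coth\frac t2$ is strictly convex. With $\nu=1/\kappa$, two integrations by parts give
$$\varphi'(\kappa)=\nu^2\Psi'(\nu)-\nu-\tfrac12=\int_0^\infty h''(t)e^{-t/\kappa}dt.$$
This is strictly increasing in $\kappa$.

(b) With $\kappa=2\beta+4\lambda q>0$,
$$F'(q)=\frac\kappa2\Big[8\lambda\frac{\varphi'(\kappa)}\kappa+\frac{2\beta}\kappa-1\Big].$$
The bracket is strictly decreasing in $q$, so the maximizer is unique. As $q\downarrow0$, the bracket has a positive limit if $\beta>0$, and tends to $4\lambda/3-1$ if $\beta=0$.

(c) Note that $\Phi(0,\beta)=\varphi(2\beta)$. Let $q$ be the maximizer for $(\lambda,0)$. If $q>0$, strict convexity gives $\varphi(2\beta+4\lambda q)>\varphi(2\beta)+\varphi(4\lambda q)$, and the claim follows. If $q=0$, it follows from $F'(0)=4\lambda\varphi'(2\beta)>0$. □

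## B Proof of Proposition 3.1

*Step 1: interpolation.* Put $r=\kappa\delta$ and fix $\pi^*$. For (2), take $\eta=0$ and $\Pi'=\Pi$. For (3), take $\eta=1$ and $\Pi'=\{\pi:k(\pi,\pi^*)/n\in J\}$, which we may assume is nonempty.

Draw $(G,H)$ from $\mathbb Q$. Declare each site of $G$ *active* independently with probability $t$, and let $g_{u,y}$ be independent standard Gaussians. Define
$$W_t(\pi)=\prod_{e\text{ active}}\big(1+\xi_e(G_e,H_{\pi(e)})\big)\prod_ue^{\sqrt{(1-t)r}\,g_{u,\pi(u)}-(1-t)r/2},$$
$$S=\frac1{|\Pi|}\sum_{\pi\in\Pi'}W_t(\pi),\qquad\Theta=W_t(\pi^*)^\eta S^\theta,\qquad\Lambda(t)=\mathbb E\,\Theta.$$
Let $\langle\cdot\rangle$ denote the average over independent $\pi,\pi'\in\Pi'$, drawn with probabilities proportional to $W_t$.

By Gaussian integration by parts, the Gaussian factors contribute
$$-r\,\mathbb E\,\Theta\Big\langle\eta\theta\,k(\pi,\pi^*)-\tfrac12\theta(1-\theta)\,k(\pi,\pi')\Big\rangle\tag{10}$$
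to $\Lambda'(t)$. The activation probabilities contribute $\sum_e\mathbb E[\Theta^{+e}-\Theta^{-e}]$, where the superscript forces $e$ to be active or inactive.

*Step 2: adding one site.* Fix $e$, and drop the index from $\xi_e,\chi_e,\varepsilon_e$. Put $\xi^*=\xi(G_e,H_{\pi^*(e)})$ and $h=\langle\xi(G_e,H_{\pi(e)})\rangle^{-e}$. Then
$$\frac{\Theta^{+e}}{\Theta^{-e}}=(1+\eta\xi^*)(1+h)^\theta\le1+\eta\xi^*+\theta h+\eta\theta\xi^*h-\tfrac12\theta(1-\theta)(1-C\varepsilon)h^2.$$
Neither $\Theta^{-e}$ nor the weights in $\langle\cdot\rangle^{-e}$ depend on $G_e$. Averaging over $G_e$ removes the linear terms. With $K(a,b)=\mathbb E\,\xi(G_e,a)\xi(G_e,b)$, it turns $\xi^*h$ and $h^2$ into
$$\langle K(H_{\pi(e)},H_{\pi^*(e)})\rangle^{-e}\qquad\text{and}\qquad\langle K(H_{\pi(e)},H_{\pi'(e)})\rangle^{-e}.$$

The weights in these averages depend on $H$, which we now control. For sites $f,f'$ of $H$ of the same type as $e$, let
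$$U=\Theta^{-e}\langle\mathbf 1_{\pi(e)=f}\mathbf 1_{\pi'(e)=f'}\rangle^{-e}=W_t(\pi^*)^\eta S^{\theta-2}S_fS_{f'}.$$
Here $e$ is inactive, and $S_f$ is the part of $S$ with $\pi(e)=f$. Each $W_t(\pi)$ has at most one factor involving $H_f$, because $\pi$ is injective.

If $f=f'$, changing $H_f$ multiplies $U$ by $1+O(\varepsilon)$. Since $K(a,a)\ge0$ and $\mathbb EK(H_f,H_f)=\chi$,
$$\mathbb E[U\,K(H_f,H_f)]=(1+O(\varepsilon))\,\chi\,\mathbb EU.$$

If $f\ne f'$, freeze everything except $H_f$ and $H_{f'}$. Each of $W_t(\pi^*),S,S_f,S_{f'}$ is then a constant multiple of a function
$$1+g_1(H_f)+g_2(H_{f'})+O(\varepsilon^2),\qquad g_1,g_2=O(\varepsilon).$$
Hence so is $U$. The kernel $K$ has mean zero in each argument, and $\mathbb E|K(H_f,H_{f'})|\le\chi$. Only the remainder contributes, so
$$\big|\mathbb E[U\,K(H_f,H_{f'})]\big|\le C\varepsilon^2\chi\,\mathbb EU.$$

The same two estimates hold for $U=\Theta^{-e}\langle\mathbf 1_{\pi(e)=f}\rangle^{-e}$ and $f'=\pi^*(e)$. Sum over the sites of $H$. Then restore the random status of $e$, which changes each weight by a factor $1+O(\varepsilon)$. We obtain
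$$\mathbb E[\Theta^{+e}-\Theta^{-e}]\le\chi\,\mathbb E\,\Theta\Big\langle\eta\theta(1+C\varepsilon)\mathbf 1_{\pi(e)=\pi^*(e)}-\tfrac12\theta(1-\theta)(1-C\varepsilon)\mathbf 1_{\pi(e)=\pi'(e)}+C\varepsilon^2\Big\rangle.$$

*Step 3: integration.* Lemma 2.1 gives $\sum_e\chi_e\varepsilon_e^2=O(1+\delta m\beta_n^2)$. Sum the last display over $e$ using that lemma, add (10), and note that $rk=m\kappa\cdot k/n$. For a suitable $\epsilon_n\to0$,
$$\frac{\Lambda'(t)}{\Lambda(t)}\le\eta\theta mA+\tfrac12\theta(1-\theta)mB+C(1+\delta m\beta_n^2).$$
The right side depends on neither $t$ nor $\pi^*$.

Let $\tilde Y=|\Pi|^{-1}\sum_{\pi\in\Pi}W_0(\pi)$. At $t=0$ we have $S\le\tilde Y$, so the average of $\Lambda(0)$ over $\pi^*$ is at most $\mathbb E\tilde Y^{\eta+\theta}$. The average of $\Lambda(1)$ is $\mathbb E_{\mathbb Q}Z^\theta$ if $\eta=0$, and $\mathbb E_{\mathbb P}Z_J^\theta$ if $\eta=1$. This proves (2) and (3) with $\tilde Y$ in place of $Y_\kappa$.

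*Step 4: gamma weights.* Replace the lognormal weights of $\tilde Y$ by gamma weights, one node $u$ at a time. Both laws have mean $1$, variance $r+O(r^2)$, and third and fourth central moments $O(r^2)$. Given the other weights, the partition function is a constant multiple of $1+h$, where $h=\sum_x\mu_x(\omega_{u,x}-1)$ for a probability vector $\mu$.

For $s\in[0,2]$ and $h>-1$, the function $(1+h)^s$ differs from its cubic Taylor polynomial by at most $Ch^4$. Under either law, therefore,
$$\mathbb E(1+h)^s=1+\tbinom s2r\sum_x\mu_x^2+O(r^2).$$
Hence $|\log\mathbb E\tilde Y^s-\log\mathbb EY_\kappa^s|\le Cnr^2=C\delta m\kappa^2$. □

## C Proof of Proposition 3.2

The case $\kappa=0$ is trivial. Otherwise take $\theta_0=\min(1/2,1/\kappa_{\max})$ and put
$$s=1+\theta,\qquad\nu=\frac1\kappa,\qquad a=\frac\nu\delta,\qquad b=\nu+\frac{1-s}2\ge\frac\nu2,\qquad z=\frac\nu{a+\nu}=\frac m{n+m}.$$
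The variables $\gamma_{u,x}=a\,\omega_{u,x}$ have law $\mathrm{Gamma}(a)$ with unit scale. Writing $x_u=\pi(u)-u$, we have
$$Y_\kappa=\frac{S}{a^n\binom{n+m}m},\qquad S=\sum_{0\le x_1\le\dots\le x_n\le m}\ \prod_u\gamma_{u,x_u}.$$
Stirling's formula gives
$$\binom{n+m}m\ge cm^{-1/2}(1-z)^{-n}z^{-m}.\tag{11}$$

For $y\ge1/\kappa_{\max}$, define
$$D(y)=s\log y-\log\Gamma\Big(y+\frac{1+s}2\Big)+\log\Gamma\Big(y+\frac{1-s}2\Big).$$
At $s=1$ this vanishes, and its $s$-derivative is $\log y-\Psi(y)-1/(2y)=\varphi(1/y)$. Its second $s$-derivative is $O(y^{-2})$ on our range. Thus
$$D(y)=\theta\varphi(1/y)+O(\theta^2y^{-2}),\qquad(n+m)|D(a+\nu)|\le C\delta m\kappa^2.\tag{12}$$

Let $U\sim\mathrm{Gamma}(a+b)$ and $V\sim\mathrm{Beta}(b,a)$. Then
$$\mathbb EU^s=\Big(\frac a{1-z}\Big)^se^{-D(a+\nu)},\qquad\mathbb EV^s=z^se^{D(a+\nu)-D(\nu)}.\tag{13}$$

*Step 1: a stationary comparison.* Fix integers $0\le\ell<n$ and $0\le x_0\le m$. Let
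$$S'(x)=\sum_{x=x_{\ell+1}\le\dots\le x_n\le m}\ \prod_{u>\ell}\gamma_{u,x_u}.$$
Take independent copies $U_u,V_y$ of $U,V$. For $\ell\le u\le n$ and $-1\le x\le m$, define $\tilde S$ by the boundary values
$$\tilde S(\ell,x)=\prod_{y=x+1}^mV_y,\qquad\tilde S(u,-1)=U_u\tilde S(u-1,-1),$$
and the recursion
$$\tilde S(u,x)=\tilde S(u,x-1)+\gamma_{u,x}\tilde S(u-1,x).$$
Expanding the recursion gives $\tilde S(n,m)\ge\sum_{x=0}^m\tilde S(\ell,x)S'(x)$.

We recall the stationarity argument of [5]. In one lattice cell, write
$$U=\frac{\tilde S(u,x-1)}{\tilde S(u-1,x-1)},\qquad V=\frac{\tilde S(u-1,x-1)}{\tilde S(u-1,x)}$$
for the ratios on the bottom and left sides. The corresponding ratios on the top and right sides are $UV+\gamma_{u,x}$ and $UV/(UV+\gamma_{u,x})$. If $U,V$ are independent with the laws above, then $UV\sim\mathrm{Gamma}(b)$. So the two new ratios are independent and have these same laws.

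By induction over the cells, the ratios along every down-right lattice path are independent with these laws. In particular, since $\tilde S(\ell,m)=1$, the variable $\tilde S(n,m)$ is a product of $n-\ell$ independent copies of $U$.

Put $h(x)=\tilde S(\ell,x)/\tilde S(\ell,x_0)$, and factor $\prod_{y>x_0}V_y$ out of the lower bound on $\tilde S(n,m)$. Weighting $V_y$ by $V_y^s/\mathbb EV^s$ changes its law to $\mathrm{Beta}(b+s,a)$. Let $\tilde{\mathbb E}$ denote expectation after this change for all $y>x_0$. By (12) and (13),
$$\begin{aligned}\tilde{\mathbb E}\Big(\sum_xh(x)S'(x)\Big)^s&\le\frac{(\mathbb EU^s)^{n-\ell}}{(\mathbb EV^s)^{m-x_0}}\\&\le\Big[\Big(\frac a{1-z}\Big)^{n-\ell}z^{x_0-m}\Big]^se^{(m-x_0)D(\nu)+C\delta m\kappa^2}.\end{aligned}\tag{14}$$

Take $\ell=x_0=0$. Then $h(x)\ge1$ for $x\ge0$, and $S=\sum_xS'(x)$. So (11), (12) and (14) prove (4).

*Step 2: the initial segment.* Now let $s\ge1$ and $m\kappa^2\ge1$. If $\kappa$ exceeds a fixed small constant, the second claim follows from (4). So assume that $\kappa$ is small. Take
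$$\ell=\lfloor c_1/(\delta\kappa^2)\rfloor,\qquad x_0=\lfloor\delta\ell\rfloor,$$
where $c_1<1$ is a small absolute constant. Then $\ell<n$, $x_0\le m$ and $\delta\ell\asymp\kappa^{-2}$. We have $S=\sum_xS_0(x)S'(x)$, where
$$S_0(x)=\sum_{0\le x_1\le\dots\le x_\ell\le x}\ \prod_{u\le\ell}\gamma_{u,x_u}.$$
We claim that, for every $z'\in[z/2,2z]$,
$$\|S_0(x)\|_2\le C\kappa\,a^\ell(1-z')^{-\ell-1}(z')^{-x}.\tag{15}$$

Let $(X_u)$ be a random walk from $0$ whose increments equal $j\ge0$ with probability $(1-z')(z')^j$. Let $p_t$ be the law of $X_t$. Then
$$S_0(x)=a^\ell(1-z')^{-\ell-1}(z')^{-x}\sigma(x),\qquad\sigma(x)=\mathbb E_X\Big[\mathbf 1_{X_{\ell+1}=x}\prod_{u\le\ell}\omega_{u,X_u}\Big].$$
The characteristic function of one increment has modulus at most $e^{-c\delta\tau^2}$ for $|\tau|\le\pi$. Fourier inversion gives $\max_yp_t(y)\le C(\delta t)^{-1/2}$, and therefore
$$\sum_{t=1}^{\ell+1}\sum_yp_t(y)^2\le C\sqrt{\ell/\delta}.$$

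Expand the second moment over the meetings of two independent walks:
$$\mathbb E\sigma(x)^2=\sum_{j\ge0}(\kappa\delta)^j\sum_{\substack{t_1+\dots+t_{j+1}=\ell+1,\ t_i\ge1\\y_1+\dots+y_{j+1}=x}}\ \prod_{i=1}^{j+1}p_{t_i}(y_i)^2.$$
In each term some $t_i$ is at least $\ell/(j+1)$. Bound its factor by $C(j+1)/(\delta\ell)$, and sum freely over the other $j$ increments. For small $c_1$,
$$\mathbb E\sigma(x)^2\le\frac C{\delta\ell}\sum_{j\ge0}(j+1)^2\big(C\kappa\sqrt{\delta\ell}\big)^j\le C\kappa^2.$$
This proves (15).

*Step 3: joining the two segments.* Under $\tilde{\mathbb E}$, each $\log V_y$ has mean $\log z+O(\kappa)$. By Jensen's inequality there is an absolute constant $C_1$ with
$$\tilde{\mathbb E}h(x)\ge z^{x_0-x}e^{-C_1\kappa|x-x_0|}.$$
In (15), choose $z'=ze^\tau$ with $\tau=C_1\kappa\operatorname{sign}(x-x_0)$. Since $\delta\ell\tau^2=O(1)$,
$$\Big(\frac{1-z}{1-z'}\Big)^{\ell+1}=\big(1-\delta(e^\tau-1)\big)^{-\ell-1}\le Ce^{\tau x_0}.$$
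It follows that
$$\|S_0(x)\|_s\le\|S_0(x)\|_2\le C\kappa\Big(\frac a{1-z}\Big)^\ell z^{-x_0}\,\tilde{\mathbb E}h(x).$$

The families $S_0$, $h$ and $S'$ are independent. Condition on $S'$, apply Minkowski's inequality to $S_0$, and then apply Jensen's inequality to $h$. This gives
$$\mathbb ES^s\le\Big[C\kappa\Big(\frac a{1-z}\Big)^\ell z^{-x_0}\Big]^s\,\tilde{\mathbb E}\Big(\sum_xh(x)S'(x)\Big)^s.$$
Finally, use (14), (11) and $x_0|D(\nu)|=O(1)$ to get
$$\mathbb EY_\kappa^s\le(C\kappa\sqrt m)^s\,e^{mD(\nu)+C\delta m\kappa^2}.$$
Together with (12), this proves the second claim. □
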